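# The Limits of On-Policy Path Sampling: Minimax Rates for Closed-Loop Optimal Control with Smooth Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-loop optimal control can be learned from open-loop optimal paths. To remove distribution mismatch, Progressive Optimal Path Sampling (POPS) and DAgger start these paths at states that the learned controller visits. We determine how far this principle can go in a nonparametric setting. The state lies on the $d$-torus, $d\ge2$, the initial state is uniform, and the horizon is fixed. The control cost is quadratic. The state costs have $s\ge2$ bounded derivatives and are accessed through $n$ calls to an exact solver.

Call a method on-policy if it labels states on rollouts from the initial distribution, and the worst-case excess cost of these rollouts is at most a constant times that of its final controller. For $\dot x=u$ and a large enough derivative bound, the minimax excess cost of on-policy methods has order $n^{-\alpha}$, up to a logarithm when $s=d$, where
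$$\alpha=\min\Big\{\frac{2(s-1)}{d+s-2},\ 1+\frac{s-d}{d(s-1)}\Big\}.$$
Vanilla sampling already attains this rate. The unrestricted minimax rate is $n^{-2(s-1)/d}$, which is polynomially faster for every $s\ge3$. It is attained by starting new paths in the gaps between old ones. The upper bounds hold for all known smooth control-affine dynamics. All bounds count solver calls, not computation.

**Keywords:** Closed-loop optimal control, Distribution mismatch, Adaptive sampling, Minimax rates.

## 1 Introduction

An optimal control problem can be solved in two senses. An open-loop solution is an optimal path from one initial state. A closed-loop solution is a feedback law that serves all initial states. The supervised-learning-based approach obtains the second from the first, by computing many optimal paths and fitting a controller to them [1, 2]. Solver calls are expensive, so it matters where the paths start.

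The vanilla method starts them at random initial states. Zhang, Long, Hu, E and Han [1] attribute its failures to *distribution mismatch*: the learned controller drifts to states that the data do not represent. Their method, POPS, runs the current controller up to successive grid times and calls the solver from the states reached. On a scalar linear quadratic regulator (LQR) with noisy labels, they prove that this makes the excess cost independent of the horizon. In their experiments POPS also outperforms methods that adapt only the initial points. They ask for a theory beyond LQR.

This paper gives one for smooth non-quadratic costs and an exact solver. We fix the horizon and ask how fast the worst-case excess cost can decay with the number of solver calls. In this sense, the controller's own state distribution is the wrong one to sample from. Optimal paths may fan out from a thin set of initial states. The fan is rarely visited, but errors inside it are costly enough to offset their rarity.

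Our contributions are the following. The lower bounds are for $\dot x=u$, the dynamics of the example in [1], on the $d$-torus with a large enough bound on the first $s$ derivatives of the costs. The upper bounds hold for all smooth control-affine dynamics on the torus.

- We prove the lower bound $n^{-\alpha}$ for on-policy methods. It covers POPS and DAgger with any learner, grid and number of iterations, unless their rollouts are polynomially worse than their final controller.
- We show that vanilla sampling with a suitable learner attains this exponent. Thus on-policy sampling does not improve it, and it stays below $1+1/d$ however smooth the costs are.
- We show that a different rule for starting paths gives the optimal exponent $2(s-1)/d$.
- We show that adapting only the initial points also gives the optimal exponent when $d\ge2(s-1)$, if the controller may remember its initial state. For large $s$ it cannot.

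## 2 Preliminary

### 2.1 Open-loop and Closed-loop Optimal Control

Fix integers $d,s\ge2$. The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and we identify functions on it with periodic functions on $\mathbb R^d$. For smooth $f$ and $g$, consider
$$\dot x=f(x)+g(x)u,\qquad x(t_0)=x_0,$$
$$J_\theta(u;t_0,x_0)=\int_{t_0}^1\Big(\tfrac12|u(t)|^2+L(x(t))\Big)dt+M(x(1)).$$
The control is unconstrained. The pair $\theta=(L,M)$ belongs to
$$\Theta=\{(L,M):\ \|L\|_{W^{s,\infty}}\le B,\ \|M\|_{W^{s,\infty}}\le B\}.$$
We omit $t_0$ when it is zero and write $V_\theta(x)=\min_uJ_\theta(u;x)$. Optimal paths need not be unique, and the optimal feedback may be discontinuous.

A *controller* $\pi$ assigns a control path to each initial state. Every well-posed feedback law induces one, so our lower bounds apply to feedback laws. The initial distribution $\mu_0$ is uniform, and the excess cost of $\pi$ is
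$$\mathcal E_\theta(\pi)=\int_{\mathbb T^d}\big[J_\theta(\pi(x);x)-V_\theta(x)\big]dx .$$

### 2.2 Sampling Methods for Closed-loop Optimal Control

A *method* knows $f$, $g$ and $\Theta$, and learns about $\theta$ only from a solver. Given $(t,z)$, the solver returns a globally optimal path from $(t,z)$ with its control and costate. It also returns the values and gradients of $L$ along the path and of $M$ at the endpoint. Ties are broken by an arbitrary fixed rule.

The method makes at most $n$ calls, possibly adaptive and randomized, and outputs a controller $\hat\pi$. Its *risk* is
$$\mathcal E=\sup_{\theta\in\Theta}\mathbb E\,\mathcal E_\theta(\hat\pi).$$
Suprema over $\theta$ include the tie-breaking rule.

A *rollout method* first draws points $x_1,\dots,x_n$, each with law $\mu_0$. They may be dependent or repeated. For call $i$, it steers the system from $x_i$ to some $(t_i,z_i)$ and calls the solver there. The time and the steering control may depend on everything seen so far.

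Splice this rollout with the returned path, and let $D_i\ge0$ be the cost of the spliced path minus $V_\theta(x_i)$. It is at most the excess cost of any other completion of the rollout. With $D_i=0$ for unused calls, the *rollout risk* is
$$\mathcal D=\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\mathbb E D_i .$$
The method is *$\Gamma$-on-policy* if $\mathcal D\le\Gamma\mathcal E$.

POPS and DAgger are rollout methods for every learner. The on-policy condition holds in each of these cases.

- Vanilla sampling, where the $x_i$ are independent and $t_i=0$, has $\mathcal D=0$.
- POPS with reused initial points has $\mathcal D=0$ if its learner reproduces the training paths.
- POPS with fresh initial points in each iteration, and with the controller frozen on earlier time intervals, is $1$-on-policy for every learner.
- If the law of each completed rollout is at most $\Gamma$ times the law of the final controller's path from $\mu_0$, the method is $\Gamma$-on-policy. This is the case of bounded distribution mismatch.

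## 3 Proposed Method: Gap-Filling Path Sampling

Like POPS, our method moves through a temporal grid and stores whole optimal paths. It differs in where it starts them. POPS uses the states that the controller reaches, while we use the states that the stored paths miss.

> **Algorithm 1: Gap-filling path sampling**
>
> 1. **Input:** a step $h$ with $1/h$ an integer. Start with no stored paths.
> 2. For $t=0,h,\dots,1-h$, repeat as long as possible:
>    - Choose a state $z$ at distance more than $h$ from every stored path at time $t$. *(Exploration)*
>    - Call the solver at $(t,z)$ and store the path. *(Labeling)*
> 3. Choose any $\hat\theta\in\Theta$ that agrees with the returned cost values. *(Training)*
> 4. **Output:** the closed-loop optimal control for $\hat\theta$.

One might expect $h^{-d}$ calls at each of the $1/h$ grid times. However, optimal paths that are $h$ apart at some time are still $ch$ apart at the terminal time. The total number of calls is therefore $O(h^{-d})$.

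For the class $\Theta$, a grid of very short paths near the terminal time would give the same rate. Algorithm 1 covers all of space-time at the same price, so its analysis also applies when $L$ depends continuously on time.

## 4 Related Work

**Adaptive sampling and imitation learning.** The closest work is [1]. It builds on DAgger [3], and [4] refines its choice of grid. Adaptive choice of initial points appears in [2].

For tabular problems and finite policy classes, on-policy queries are known not to improve worst-case rates [5, 6]. Without interaction, errors in unknown continuous systems can compound exponentially in the horizon [7]. Recent work shows that on-policy queries help with noisy experts [8] and under weaker representation assumptions [9]. Covering bounds for learning the solutions of parametric optimization problems appear in [10]. To our knowledge, neither the exponent $\alpha$ nor a polynomial gap between on-policy and unrestricted sampling of optimal paths was known.

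**Techniques.** The lower bounds use Assouad's method and two-point comparisons [11]. Inserting paths where their neighbors diverge is the idea of wavefront construction in ray tracing [12]. One of our vanilla learners minimizes the worst-case regret over candidate costs, in the manner of Syed and Schapire [13].

Appendix A.5 applies the weight update of Joshi et al. [14] at several scales at once. Lemma 2 adapts the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [15] to convex functions. Lemma 1 is a stability estimate in the spirit of [16, 17]; we prove it for completeness and claim no novelty for it.

## 5 Theoretical Analysis beyond LQR

Let $k=1$ if $s\le d$ and $k=d$ if $s>d$. Define
$$\alpha=\frac{s+k(s-2)}{d+k(s-2)},\qquad \beta=\frac{2(s-1)}{d},\qquad \delta=\frac{2}{d+k(s-2)}.$$
This $\alpha$ equals the one in the abstract. Positive constants $c,C$ may depend on $d,s,B,f,g$, but not on $n$, $\theta$ or the method.

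**Comparison results.** The following theorem compares four kinds of sampling. Appendix A contains the proof.

**Theorem 1.** *Let $d,s,n\ge2$. The upper bounds below hold for all smooth $f,g$ and all $B>0$. The lower bounds hold for $\dot x=u$ and $B\ge B_0(d,s)$, even if it is known that $L=0$.*

1. ***Rollout methods.*** *Every rollout method satisfies*
$$\mathcal E+n^{-\delta}\mathcal D\ge c\,n^{-\alpha}.$$
*Hence every $\Gamma$-on-policy method with $\Gamma\le n^\delta$ has $\mathcal E\ge\frac c2n^{-\alpha}$.*

2. ***Vanilla sampling.*** *There is a learner for which vanilla sampling has $\mathcal E\le Cn^{-\alpha}$ if $s\ne d$, and $\mathcal E\le Cn^{-\alpha}\log n$ if $s=d$. It outputs an optimal controller for estimated costs.*

3. ***Unrestricted sampling.*** *Algorithm 1, with a suitable $h\asymp n^{-1/d}$, has $\mathcal E\le Cn^{-\beta}$ for all large $n$. Every method has $\mathcal E\ge cn^{-\beta}$.*

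4. ***Initial points only.*** *Some method that calls the solver only at $t=0$ has*
$$\mathcal E\le C(\log n)^3\,n^{-\min\{\beta,1\}},$$
*with a controller that may remember its initial state. Every method that calls the solver only at $t=0$ has $\mathcal E\ge cn^{-(d+3)/(d-1)}$.*

*The hard problems in parts 1 and 3 have a unique optimal path from every time-state pair, and their optimal feedback is smooth.*

We have $\alpha<\beta$ for every $s\ge3$, and always $\alpha<1+1/d$. For example, in dimension $12$ the pair $(\alpha,\beta)$ is $(12/17,1)$ for $s=7$ and $(145/144,2)$ for $s=13$. For $3\le s<d$, part 4 shows that adapting the initial points gives a better exponent than any on-policy method. This is the reverse of the empirical ranking in [1].

**The mechanism.** Suppose that the optimal paths from a slab of width $\lambda$ spread over a region of width of order one. A good controller enters this fan with probability about $\lambda$. Inside it the cost has curvature $\lambda$, so an error $\eta$ in $\nabla M$ costs $\eta^2/\lambda$. The fan therefore contributes $\eta^2$ to the excess cost, however rarely it is visited.

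On-policy sampling sends about $n\lambda$ paths into the fan. They resolve it at scale $h=(n\lambda)^{-1/d}$ and leave an error $\eta=h^{s-1}$. The argument works down to $\lambda=h^{s-2}$, which gives $\alpha$ for $s\le d$. For $s>d$, a fan that opens in all $d$ directions is worse.

## 6 Conclusion and Future Work

In the setting of Theorem 1, removing distribution mismatch leaves the minimax exponent of vanilla sampling unchanged. For $s\ge3$, sampling rarely visited states improves it. This does not contradict [1], whose theorem concerns the horizon under label noise. Our horizon is fixed, our hard problems depend on $n$, and our learners are not claimed to be efficient.

The logarithm at $s=d$ remains open, as does the exact exponent of initial-point sampling when $\beta>1$. It would also be useful to test gap-filling with neural networks, restricted to a neighborhood of the stored paths.

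## Appendix A. Detailed Proof of Theorem 1

The selections below can be made measurable by standard selection theorems. We write $|A|$ for the Lebesgue measure of a set $A$. The norm of a pair $(L,M)$ is the larger of the two norms.

### A.1 Basic Estimates

We use standard existence and optimality results [18]. Optimal controls exist and satisfy Pontryagin's principle:
$$u=-g^{\mathsf T}p,\qquad(\dot x,\dot p)=(\partial_pH,-\partial_xH),\qquad p(1)=\nabla M(x(1)),\tag{1}$$
where $H=\langle p,f\rangle-\frac12|g^{\mathsf T}p|^2+L$. Comparison with $u=0$ gives $\int|u|^2\le8B$. The costate equation is linear in $p$ with coefficients $O(1+|u|)$. Gronwall's inequality therefore gives $|p|,|u|\le C$.

For a fixed control obeying this bound, $x\mapsto J_\theta(u;x)$ has a $C$-Lipschitz gradient. The gradient equals $p(0)$ at any $x$ from which $u$ is optimal. Hence, for a large constant $\Lambda$,
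$$\psi_\theta(x)=\tfrac\Lambda2|x|^2-V_\theta(x)$$
is $1$-strongly convex on $\mathbb R^d$, and $\Lambda x-p(0)\in\partial\psi_\theta(x)$. In particular, the optimal control $\pi_\theta(x)$ is unique for almost every $x$.

Write $\Delta_z\psi(x)=\psi(x+z)+\psi(x-z)-2\psi(x)$.

**Lemma 1.** *There is a constant $C_1$ with the following property. For $\eta>0$, put $\rho=C_1\eta$ and $G_{\theta,\eta}=2\sum_{l=1}^d\Delta_{\rho e_l}\psi_\theta$. If $u'$ is optimal from $x$ for some $\theta'\in\Theta$ with $\|\theta'-\theta\|_{C^1}\le\eta$, then*
$$J_\theta(u';x)-V_\theta(x)\le G_{\theta,\eta}(x).$$
*Moreover, $\int_{\mathbb T^d}G_{\theta,\eta}\le C\eta^2$.*

*Proof.* Let $R$ be the left side and let $u$ be optimal for $\theta$ from $x$. Let $(\gamma,p)$ and $(\gamma',p')$ be the corresponding solutions of (1) for $\theta$ and $\theta'$. Put $q=p(0)$ and $q'=\nabla_xJ_\theta(u';x)$. Then $|q'-p'(0)|\le C\eta$.

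Optimality of $u'$ and Gronwall's inequality for (1) give, with some $C_0\ge1$,
$$R\le(J_\theta-J_{\theta'})(u';x)-(J_\theta-J_{\theta'})(u;x)\le C\eta\|\gamma-\gamma'\|_\infty\le C_0\eta(|q-q'|+\eta).$$
Using $u'$ from $x+z$ and $u$ from $x-z$, we get
$$V_\theta(x+z)+V_\theta(x-z)\le2V_\theta(x)+R-\langle q-q',z\rangle+\Lambda|z|^2.$$
Equivalently, $\langle q-q',z\rangle\le R+\Delta_z\psi_\theta(x)$.

Take $C_1=2\sqrt d\,C_0$, and take $z=\pm\rho e_l$ along the largest coordinate of $q-q'$. Then $2R\le R+\Delta_z\psi_\theta(x)+2C_0\eta^2$. Strong convexity gives $\Delta_z\psi_\theta\ge\rho^2\ge2C_0\eta^2$, which proves the first claim. The second holds because $V_\theta$ is periodic, so that $\int\Delta_z\psi_\theta=\Lambda|z|^2$. ∎

We also use the Kolmogorov–Tikhomirov entropy bound [19], applied to the costs and their gradients. The class $\Theta$ can be covered by $N$ closed subsets, called *cells*, with
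$$\begin{aligned}\log N&\le Cr^{-d/s}&&\text{for cells of diameter at most } r \text{ in } C^0,\\ \log N&\le C\eta^{-d/(s-1)}&&\text{for cells of diameter at most }\eta\text{ in }C^1.\end{aligned}\tag{2}$$
A cell *accepts* a control at $x$ if that control is optimal from $x$ for some member of the cell. Otherwise it *rejects* the control.

### A.2 POPS, DAgger and Other Rollout Methods

**The hard problems.** Let $\dot x=u$ and $L=0$. Fix a smooth $1$-periodic function $\omega$ with $\omega''\ge-1$ and $\omega(y)=-y^2/2$ on $[-\frac14,\frac14]$. To construct it, take $\omega''+1$ even, nonnegative, zero on that interval, and of mean one.

Fix a smooth $\chi$, compactly supported in $(-\frac12,\frac12)^d$, with $|\chi|\le1$ and $\chi(w)=w_1$ on $[-\frac14,\frac14]^d$. Choose $0<\kappa\le\frac18$ with $\kappa\|D^2\chi\|_\infty\le\frac12$.

Let $h\le\frac14$ and $h^{s-2}\le\lambda\le1$. Place $N\ge(8h)^{-d}$ disjoint open cubes $Q_j$, with side $h$ and centers $a_j$, in $F=[-\frac18,\frac18]^d$. For $\sigma\in\{\pm1\}^N$, define
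$$M_\sigma(y)=(1-\lambda)\sum_{l\le k}\omega(y_l)+\kappa h^s\sum_j\sigma_j\,\chi\Big(\frac{y-a_j}h\Big),$$
with the second sum extended periodically. Then $\|M_\sigma\|_{W^{s,\infty}}\le B_0(d,s)$, and $\phi_\sigma=M_\sigma+|y|^2/2$ is $\lambda/2$-strongly convex.

The optimal path from $(t,z)$ is a straight line. Its endpoint is the unique critical point of the strongly convex function
$$y\mapsto M_\sigma(y)+\frac{|y-z|^2}{2(1-t)}.$$
The optimal feedback is smooth by the implicit function theorem. If the endpoint is outside $Q_j+\mathbb Z^d$, flipping $\sigma_j$ leaves $M_\sigma$ unchanged near it. The solver's answer is then unchanged.

**The price of an unseen cube.** Let $A=\operatorname{diag}(\lambda I_k,I_{d-k})$ and $X_j=A(a_j+[-\frac h8,\frac h8]^d)$. These sets are disjoint, and each has measure $\lambda^k(h/4)^d$. For $x=Aw\in X_j$, the solution of $\nabla\phi_\sigma(y)=x$ is
$$y_\sigma=w-\sigma_j\kappa h^{s-1}\lambda^{-1}e_1,$$
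because this point lies where the $j$-th bump is linear.

Any path from $x$ to $y$ costs at least $\phi_\sigma(y)-\langle x,y\rangle+|x|^2/2$, with equality for the straight path. Its excess cost is thus at least $\frac\lambda4|y-y_\sigma|^2$. Averaged over the two values of $\sigma_j$, this is at least $\kappa^2h^{2s-2}/(4\lambda)$.

Draw $\sigma$ uniformly, and let $U_j$ be the event that no returned path ends in $Q_j$ on the torus. Fix the method's internal randomness. On $U_j$, flipping $\sigma_j$ changes neither the run nor the output. Hence
$$\mathcal E\ge\frac{\kappa^2h^{2s-2}}{4\lambda}\,\lambda^k\Big(\frac h4\Big)^d\sum_j\mathbb P(U_j).$$
Let $n_F$ be the number of returned paths that end in $F$. Since $\sum_j\mathbb P(U_j)\ge N-\mathbb En_F$, every method satisfies
$$\mathbb En_F\le N/2\quad\Longrightarrow\quad\mathcal E\ge c\lambda^{k-1}h^{2s-2}.\tag{3}$$

**Cheap rollouts rarely enter the fan.** Suppose that the $i$-th spliced path ends in $F$. Lift it to a path in $\mathbb R^d$ from $x$ to $y\in F$. For $l\le k$, compare it with the straight path from $x$ to $\tilde y=y+\frac18\operatorname{sign}(x_l)e_l$. Since
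$$\phi_\sigma(\tilde y)-\phi_\sigma(y)\le\lambda/32+2\kappa h^s\le\lambda,$$
we obtain $D_i\ge|x_l|/8-\lambda$.

So either $D_i\ge\lambda$, or the first $k$ coordinates of the initial point are all within $16\lambda$ of $\mathbb Z$. The initial point is uniform, so Markov's inequality gives
$$\mathbb En_F\le n\big((32\lambda)^k+\mathcal D/\lambda\big).$$

Take $\lambda=h^{s-2}$ and $h=c_1n^{-\delta/2}$, with $c_1$ so small that $33^kn\lambda^k\le N/2$. If $\mathcal D\le\lambda^{k+1}$, then (3) gives $\mathcal E\ge ch^2\lambda^{k+1}$. Otherwise $n^{-\delta}\mathcal D\ge h^2\lambda^{k+1}$. Since $h^2\lambda^{k+1}\asymp n^{-\alpha}$, part 1 follows. ∎

### A.3 Vanilla Sampling Method

Fix $\theta$. Let $x_1,\dots,x_n$ be independent and uniform. The returned controls are $u_i=\pi_\theta(x_i)$ almost surely.

**The case $s\le d$.** Let $\mathcal C$ be the set of $\theta'\in\Theta$ for which every $u_i$ is optimal from $x_i$. Output $\pi_{\hat\theta}$, where $\hat\theta\in\Theta$ minimizes $\sup_{\theta'\in\mathcal C}\mathcal E_{\theta'}(\pi_{\hat\theta})$ to within $n^{-2}$. The true $\theta$ lies in $\mathcal C$ and is also a candidate for $\hat\theta$. Therefore
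$$\mathcal E_\theta(\pi_{\hat\theta})\le\sup_{\theta'\in\mathcal C}\mathcal E_{\theta'}(\pi_\theta)+n^{-2}.\tag{4}$$

Consider a cover of $\Theta$ by $N$ cells. To each cell associate the nonrandom set of $x$ at which it rejects $\pi_\theta(x)$. If the cell meets $\mathcal C$, this set contains no $x_i$. Let $Z$ be the largest measure of such a set that contains no $x_i$. Then $\mathbb P(Z>v)\le Ne^{-nv}$, so
$$\mathbb EZ\le(1+\log N)/n.$$
Write $Z_r$ for a cover of $C^0$-diameter $r/4$, and $Z'$ for a cover of $C^1$-diameter $h^{s-1}$.

Let $\theta'\in\mathcal C$, and put $R(x)=J_{\theta'}(\pi_\theta(x);x)-V_{\theta'}(x)$, so that $0\le R\le C$. Wherever the $C^0$-cell of $\theta'$ accepts $\pi_\theta(x)$, we have $R(x)\le r$. Thus $|\{R>r\}|\le Z_r$. Likewise, Lemma 1 gives $R\le G_{\theta',h^{s-1}}$ outside a set of measure at most $Z'$. Hence
$$\int R=\int\min\{R,h^s\}+\int_{h^s}^\infty|\{R>r\}|\,dr\le Ch^{2s-2}+h^sZ'+\sum_r rZ_r,$$
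where the sum runs over $r=2^jh^s\le C$ with $j\ge0$.

The right side does not depend on $\theta'$. By (2) and (4),
$$\mathcal E\le C\Big(h^{2s-2}+\frac{h^{s-d}}n+\frac1n\sum_r r^{1-d/s}\Big)+n^{-2}.$$
The sum is $O(h^{s-d})$ if $s<d$, and $O(\log(2/h))$ if $s=d$. Taking $h=n^{-1/(d+s-2)}$ proves the claim.

**The case $s>d$.** Here $\alpha>1$, and we use a pessimistic learner. Let $\bar L$ be the pointwise supremum of all functions of $W^{s,\infty}$-norm at most $B$ that match the returned values and gradients of $L$. Define $\bar M$ in the same way. These functions are Lipschitz and dominate $L$ and $M$.

Output any optimal controller for $\bar\theta=(\bar L,\bar M)$. Its excess cost $R(x)$ from $x$ satisfies
$$R(x)\le J_{\bar\theta}(v;x)-V_\theta(x)\quad\text{for every control }v.\tag{5}$$
In particular, $R\le C$. We prove two tail bounds for $0<r\le1$, with probability taken over the sample and an independent uniform $x$:
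$$\mathbb P(R>r)\le\frac C{nr^{d/s}},\qquad\mathbb P(R>r)\le\frac C{n^2r^d}.\tag{6}$$
Integrate the first below $r_0=n^{-s/(d(s-1))}$ and the second above it. For $r>1$, use the second bound at $r=1$. Since $s>d\ge2$, this gives
$$\mathcal E\le C\big(r_0^{1-d/s}/n+r_0^{1-d}/n^2\big)\le Cn^{-\alpha}.$$

**First tail bound.** Consider the optimal paths from the $n+1$ exchangeable points $x_1,\dots,x_n,x$. Divide the torus into $h^{-d}$ closed cubes of side $h$. In one cube, let $\Sigma$ be the compact set of points visited by these paths.

There are at most $C$ points $w_l\in\Sigma$ such that
$$\max_\Sigma|P|\le\sum_l|P(w_l)|$$
for every polynomial $P$ of degree less than $s$. Indeed, take a basis of the restrictions of these polynomials to $\Sigma$, choose points maximizing the absolute evaluation determinant, and apply Cramer's rule. By Taylor's theorem, a function of $W^{s,\infty}$-norm at most $2B$ that vanishes at the $w_l$ is then $O(h^s)$ on $\Sigma$.

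Mark one path through each $w_l$, in every cube. Repeat the construction for the endpoints of the paths. At most $Ch^{-d}$ paths are marked.

If a path is unmarked, the envelopes built from the other $n$ paths satisfy $\bar L-L\le Ch^s$ along it and $\bar M-M\le Ch^s$ at its endpoint. Exchangeability and (5) with $v=\pi_\theta(x)$ give $\mathbb P(R>Ch^s)\le Ch^{-d}/n$. This is the first bound in (6).

**Second tail bound.** Write $\psi=\psi_\theta$. Let $x'$ be any lift of a sample point $x_i$, and use $v=u_i$ in (5). The resulting path stays within $C|x-x'|$ of the $i$-th training path. Values and gradients are matched on the training path, so replacing $\theta$ by $\bar\theta$ adds at most $C|x-x'|^2$ to the cost. If $\Lambda$ was chosen large enough, then almost surely
$$\begin{aligned}R(x)&\le V_\theta(x')+\langle\nabla V_\theta(x'),x-x'\rangle+\tfrac\Lambda2|x-x'|^2-V_\theta(x)\\&=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle.\end{aligned}\tag{7}$$
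It remains to prove the following.

**Lemma 2.** *For $0<r\le1$, the probability that the right side of (7) exceeds $r$ for every lift of every sample point is at most $C/(n^2r^d)$.*

*Proof.* For $x\in[0,1]^d$, consider the $r$-subdifferential
$$K(x)=\{q:\ \psi(y)\ge\psi(x)+\langle q,y-x\rangle-r\ \text{ for all }y\}.$$
These convex bodies all lie in one ball of radius $C$. By strong convexity, each contains a ball of radius $\sqrt{2r}$.

John's theorem gives a point $b(x)$ and a centered ellipsoid $E(x)$ with $b+E\subset K\subset b+dE$. Let $E^\circ$ be the polar ellipsoid, and put $W(x)=\frac r{4d}E(x)^\circ$. Then $|E|\,|W|=cr^d$. Also, $dE$ contains the centered ball of radius $\sqrt{2r}$, so $W$ lies in the centered ball of radius $\frac14$.

We first show that every sample point $x'\in x+W(x)$ makes the right side of (7) at most $r$. Let $q_0\in\partial\psi(x)$, $q'=\nabla\psi(x')$ and $a=\langle q'-q_0,x'-x\rangle$. By convexity, the right side of (7) is at most $a$, so $q'$ is an $a$-subgradient at $x$. If $a>r$, then $q=q_0+\frac ra(q'-q_0)$ lies in $K(x)$. Thus $q-q_0\in2dE$, and
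$$r=\langle q-q_0,x'-x\rangle\le r/2,$$
a contradiction. The probability in the lemma is therefore at most $\int e^{-n|W(x)|}dx$.

We next bound the measure of $Y_v=\{x\in[0,1]^d:|W(x)|\le v\}$, by measuring in two ways the set
$$\Omega=\{(x,q):\ x\in Y_v,\ q\in b(x)+\tfrac12E(x)\}.$$
For fixed $x\in Y_v$, the section of $\Omega$ has measure at least $cr^d/v$.

Now let $(x,q)$ and $(\tilde x,q)$ both lie in $\Omega$. Then $q\in K(\tilde x)$, and $q+e\in K(x)$ for all $e\in\frac12E(x)$. Adding the two defining inequalities gives $\langle e,\tilde x-x\rangle\le2r$. Hence $\tilde x\in x+16dW(x)$. So for fixed $q$, the section has measure at most $Cv$.

Since $q$ ranges over a bounded set, Fubini's theorem gives $|Y_v|\le Cv^2/r^d$. Finally,
$$\int e^{-n|W(x)|}dx=\int_0^\infty ne^{-nv}|Y_v|\,dv\le\frac C{n^2r^d}.$$
This proves the lemma and completes part 2. ∎

### A.4 Gap-Filling Path Sampling

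**Number of calls.** Consider two optimal paths defined on $[t,1]$. Their terminal costates are given by the Lipschitz map $\nabla M$. Applying Gronwall's inequality to (1) backward in time gives
$$\operatorname{dist}(\gamma(t),\tilde\gamma(t))\le C\operatorname{dist}(\gamma(1),\tilde\gamma(1)).$$
Any two stored paths are more than $h$ apart when the later one starts. Their endpoints are therefore $h/C$-separated, and there are at most $Ch^{-d}$ of them. Choose $h\asymp n^{-1/d}$ so that this is at most $n$.

**Excess cost.** Optimal paths have bounded speed, so the stored paths form a $C_2h$-net at every time, for some constant $C_2$. Each of $v=\hat L-L$ and $v=\hat M-M$ thus vanishes on such a net.

On a cube of side $C_3h$, Taylor's theorem gives a polynomial $P$ of degree less than $s$ with $v=P+O(h^s)$ and $\nabla v=\nabla P+O(h^{s-1})$. Markov's inequality for polynomials gives $\max|\nabla P|\le C_{d,s}\max|P|/(C_3h)$ on the cube.

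For $C_3$ large, comparison with the nearest zero of $v$ in the cube yields $\max|P|\le O(h^s)+\frac12\max|P|$. Hence $\|\hat\theta-\theta\|_{C^1}\le Ch^{s-1}$. Lemma 1 gives $\mathcal E\le Ch^{2s-2}\le Cn^{-\beta}$.

**Lower bound.** In A.2, take $\lambda=1$ and $h\asymp n^{-1/d}$ with $N\ge2n$. Then (3) gives $\mathcal E\ge cn^{-\beta}$ for every method. This proves part 3. ∎

### A.5 Adaptive Sampling of Initial Points

Let $\eta_0=n^{-(s-1)/d}$. Consider the scales $\eta=2^j\eta_0$, $j\ge0$, up to the first that exceeds the $C^1$-diameter of $\Theta$. There are $S=O(\log n)$ of them. The method samples initial points according to the curvature of $\psi_\theta$.

**Sampling.** Choose a scale $\eta$ and an index $l$ uniformly, and put $\rho=C_1\eta$. Choose $x$ with $x_l=0$ and its other coordinates uniform. Let $\ell(\tau)=\psi_\theta(x+\tau e_l)$, and draw $\xi$ uniformly from $[0,\Lambda]$.

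The minimizer $\tau^*$ of $\ell(\tau)-\xi\tau$ lies in $[-C,C]$. A solver call at $t=0$ gives a subgradient of $\ell$, so bisection locates $\tau^*$ to within $\rho$ in $O(\log n)$ calls. Add uniform noise on $[-2\rho,2\rho]$ to the result, obtaining $\tau$, and output $x+\tau e_l$.

We have $\partial\ell(\tau+1)=\partial\ell(\tau)+\Lambda$. Given $\eta$, $l$ and $x$, the density of $\tau$ modulo $1$ is therefore at least
$$\frac{|\partial\ell([\tau-\rho,\tau+\rho])|}{4\rho\Lambda}\ge\frac{\Delta_\rho\ell(\tau)}{4\rho^2\Lambda}.$$
So the law $\nu$ of the output satisfies, at every scale,
$$G_{\theta,\eta}(x)\,dx\le CS\eta^2\,\nu(dx).\tag{8}$$
We may assume that $n$ is large. The budget then gives $n'\ge cn/\log n$ independent points from $\nu$, with their optimal controls.

**Learning.** At each scale take a $C^1$-cover from (2) with $N_\eta$ cells, using a single cell at the top scale. Give each cell the weight $1/(SN_\eta)$, and process the $n'$ points in order.

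At each point, predict a control accepted by the greatest total weight, among the controls accepted by some cell. Then set to zero the weight of every cell that rejects the solver's control. Double the weight of every other cell that rejected the prediction.

The predicted control had at least as much accepting weight as the solver's control. Hence the weight removed is at least the weight added, and the total stays at most $1$. At each scale, fix a cell containing $\theta$. Its weight is never set to zero, so it rejects at most $\log_2(SN_\eta)$ predictions.

Output the prediction rule from a uniformly random step. Let $A_\eta$ be the set of initial states at which the fixed cell of scale $\eta$ rejects this rule. Then
$$\mathbb E\nu(A_\eta)\le\log_2(SN_\eta)/n'.$$
The top cell always accepts. Applying Lemma 1 at the smallest accepting scale bounds the pointwise excess cost by
$$G_{\theta,\eta_0}+\sum_{\eta>\eta_0}G_{\theta,\eta}\mathbf 1_{A_{\eta/2}}.$$
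By (2) and (8),
$$\mathcal E\le C\eta_0^2+\frac{CS}{n'}\sum_\eta\eta^2\big(\eta^{-d/(s-1)}+\log S\big)\le C(\log n)^3n^{-\min\{\beta,1\}}.$$

**Lower bound.** We hide a shallow well that only a small set of initial states can reveal. Write $y=(y_1,y')$, and let $\|y'\|$ be the distance from $y'$ to $\mathbb Z^{d-1}$. Put
$$b(y')=\sum_{l\ge2}(1-\cos2\pi y_l)\ge8\|y'\|^2.$$
Fix a smooth periodic $\zeta$ with values in $[0,1]$, supported in $(-\frac14,\frac14)+\mathbb Z$, with $\zeta(0)=1$. For $0<r\le1$ and $w\in\mathbb T^{d-1}$, let $\dot x=u$, $L=0$ and
$$M_w(y)=\omega(y_1)+\zeta(y_1)\big(b(y'-w)-r\big).$$
These costs lie in $\Theta$ if $B_0$ is large enough.

The function $a_x(y_1)=\omega(y_1)+\frac12(y_1-x_1)^2$ is convex, and it is affine on every integer translate of $[-\frac14,\frac14]$. Its minimum $a_x^*$ is therefore attained at a zero of $\zeta$. Since $\frac12|y'-x'|^2+b(y'-w)\ge\frac14\|x'-w\|^2$, any path from $x$ to $y$ costs at least
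$$a_x(y_1)+\zeta(y_1)\big(\tfrac14\|x'-w\|^2-r\big).\tag{9}$$

If $\|x'-w\|>2\sqrt r$, the optimal cost is $a_x^*$. The optimal endpoints are then the points $(y_1,x')$ with $a_x(y_1)=a_x^*$ and $\zeta(y_1)=0$. At these points $\zeta'$ also vanishes. With lexicographic tie-breaking, the solver thus gives a *default answer* that does not depend on $w$.

Now let $|x_1|\le r/8$ and $\|x'-w\|\le\sqrt r/2$. By periodicity, the minimizers of $a_x$ lie in $[-1,1]$. Since $\omega(y_1)+y_1^2/2\ge0$, we get $a_x(0)\le a_x^*+r/8$. Steering to the nearest lift of $(0,w)$ shows that the optimal cost for $M_w$ is at most $a_x^*-3r/4$.

By (9), an endpoint with $\zeta\le\frac12$ has excess cost at least $r/4$ for $M_w$. An endpoint with $\zeta>\frac12$ has excess cost at least $3r/2$ for every $M_{\tilde w}$ with $\|w-\tilde w\|\ge5\sqrt r$. Integrating over these $x$ gives, for every controller $\pi$,
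$$\mathcal E_w(\pi)+\mathcal E_{\tilde w}(\pi)\ge cr^{(d+3)/2}.\tag{10}$$

Choose $r\asymp n^{-2/(d-1)}$ so that there are $3n$ centers $w$ at mutual distance at least $5\sqrt r$. Fix the method's randomness and run it on the default answers. Each call comes within $2\sqrt r$ of at most one center. At least $2n$ centers therefore produce this same run and the same output.

Averaging (10) over pairs of these centers, and then over the randomness, gives $\mathcal E\ge cn^{-(d+3)/(d-1)}$. This proves part 4. ∎
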